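# EXTENSION THEOREMS FOR SUNNY NONEXPANSIVE RETRACTIONS ON SUBSPACES OF $L^p$, $p$ NOT AN EVEN INTEGER, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$ and suppose that $p$ is not an even integer. We prove that every sunny nonexpansive retraction defined on a closed subspace of a real space $L^p$ extends to a sunny nonexpansive retraction of the whole of $L^p$, whose range we describe explicitly. For each $p=4,6,8,\dots$, there need not be any nonexpansive extension. For non-even $p$, we apply the theorem to the constraint sets and solution sets of general systems of variational inequalities in subspaces of $L^p$, including Sobolev and Hardy spaces.

2020 Mathematics Subject Classification: 47H09, 46B04, 46E30, 49J40.

Key words and phrases: sunny nonexpansive retraction, extension theorem, fixed point set, contractive projection, variational inequality.

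## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and let $C$ be a closed convex subset of $E$. A mapping $Q:E\to C$ is a *retraction* if it fixes every point of $C$. It is *nonexpansive* if $\|Qu-Qv\|\le\|u-v\|$ for all $u,v\in E$, and *sunny* if
$$Q(Qu+t(u-Qu))=Qu,\qquad \forall u\in E,\ t\ge0.$$
There is at most one sunny nonexpansive retraction onto $C$, and we denote it by $Q_C$. In a Hilbert space it is the metric projection. In other spaces it often does not exist.

Aoyama, Iiduka and Takahashi [2] used $Q_C$ to solve variational inequalities for accretive operators. Following the Hilbert space work of Ceng, Wang and Yao [7], Kang, Kwun and Qin [14] considered the problem of finding $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C,\end{cases}\tag{1.1}$$
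where $A,B:C\to E$ and $\lambda,\mu>0$. They obtained the following result, in which $F(\cdot)$ denotes the set of fixed points.

**Theorem 1.1** ([14]). *Let $E$ be uniformly convex and 2-uniformly smooth with best smoothness constant $K$, and suppose that $Q_C$ exists. Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly accretive, and let $T:C\to C$ be a strict pseudo-contraction with constant $k\in(0,1)$. Put*
$$G=Q_C(I-\lambda A)Q_C(I-\mu B),\qquad S=(1-a)I+aT,$$
*where $0<\lambda\le\alpha/K^2$, $0<\mu\le\beta/K^2$ and $0<a<\min\{1,k/K^2\}$. Suppose that $F=F(T)\cap F(G)\neq\emptyset$, and let*
$$x_1=u\in C,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n[\delta_nSx_n+(1-\delta_n)Gx_n].\tag{1.2}$$
*Assume that the coefficients lie in $[0,1]$, that $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, and that $\delta_n\to\delta\in(0,1)$. Then $x_n\to Q_Fu$ strongly, and the limit is the first component of a solution of (1.1).*

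Both the hypothesis and the conclusion are expressed through sunny nonexpansive retractions. To use a theorem of this kind, one needs to know what these retractions and their ranges are. The examples of spaces given in [14] are Hilbert spaces, $L^p$, $\ell^p$ and the Sobolev spaces $W^{m,p}$. All of them are isometric to closed subspaces of $L^p$ spaces.

Two parts of this problem have been studied.

- *The whole space.* Ando [1] described the linear contractive projections on $L^p$. Davis and Enflo [8] and Enflo [10] studied the nonlinear ones on $\ell^p$ and $L^p$. In these spaces one can apply pointwise operations to functions, which is not possible in a general subspace.
- *Linear mappings on subspaces.* For $p$ not an even integer, Plotkin [15], Rudin [18] and Hardin [13] proved extension theorems for linear isometries. Fu, Guo and Li [11] recently did so for linear contractive projections: such a projection which fixes the constants is the restriction of a conditional expectation. They also showed that this fails for even $p$.

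In this paper we treat nonlinear retractions on arbitrary closed subspaces. We prove that if $1<p<\infty$ is not an even integer, then every sunny nonexpansive retraction on a closed subspace of real $L^p$ is the restriction of one on $L^p$ (Theorem 3.1). No assumption is made on the dimension, the interior or the boundedness of its range. Thus a Kirszbraun-type theorem holds for these retractions, although Kirszbraun's theorem for general nonexpansive mappings fails in $L^p$ when $p\ne2$ (see [19]). The exceptional exponents are exactly $4,6,8,\dots$ (Theorem 3.2).

For non-even $p$ and $E\subset L^p$, it follows that the sets $C$ and $F$ of Theorem 1.1 are closed in $E$ under almost everywhere convergence and obey a two-point interpolation principle. If moreover the measure is finite and $C$ is invariant under the addition of constants, then $Q_C$ preserves order and is nonexpansive in every $L^q$ norm.

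In finite dimensions, one can pass from convex sets to linear projections through smooth boundary points (compare Gruber [12]). In infinite dimensions, a retract may have no such points, and all of its proper tangent spaces may have infinite codimension. The main step of our proof is an integral estimate with an exponential weight. It shows that, on a given finite set of vectors, suitable tangent projections behave asymptotically like projections onto a hyperplane.

## 2. Preliminaries

From now on, $1<p<\infty$, $L^p=L^p(X,\nu)$ is a real space over an arbitrary measure space, and $E$ is a closed subspace of $L^p$. Thus $E$ is uniformly convex and uniformly smooth. We write
$$\langle u,f\rangle=\int uf,\qquad Ju=|u|^{p-2}u.$$
As a functional on $E$, $Ju$ is a positive multiple of the normalized duality mapping at $u$. Either may therefore be used in (1.1).

A *retract of $E$* means the range of a nonexpansive retraction defined on $E$. Retracts are closed and convex.

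**Proposition 2.1** (Bruck [5], [6], Reich [16], [17]).

(a) *A mapping $Q:E\to C\subset E$ is a sunny nonexpansive retraction onto $C$ if and only if*
$$\langle u-Qu,J(c-Qu)\rangle\le0,\qquad\forall u\in E,\ c\in C.\tag{2.1}$$
*For each $u$, at most one point $Qu\in C$ satisfies these inequalities.*

(b) *If a nonexpansive mapping $R:E\to E$ has a fixed point, then $Q_{F(R)}$ exists. In particular, $Q_C$ exists for every retract $C$.*

(c) *A nonempty intersection of countably many retracts is a retract.*

For a linear subspace $Y$, we write $\xi\perp Y$ if $\langle\xi,Jy\rangle=0$ for all $y\in Y$. For a convex set $C$ and $z\in C$, put
$$C_z=\overline{\bigcup_{j\ge1}j(C-z)},\qquad Y_z=C_z\cap(-C_z).$$
Then $C_z$ is a closed convex cone and $Y_z$ is a closed subspace.

**Lemma 2.1.** *The closure of the union of an upward directed family of retracts of $E$ is a retract. If $C$ is a retract, $u\in E$ and $z=Q_Cu$, then $C_z$ and $Y_z$ are retracts, and*
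$$\langle u-z,Jk\rangle\le0\quad(k\in C_z),\qquad u-z\perp Y_z,\qquad v-Q_{Y_z}v\perp Y_z\quad(v\in E).$$

*Proof.* Take the pointwise weak limit of the retractions along an ultrafilter containing the tails of the family. It exists because the retractions in a tail have a common fixed point. The limit is nonexpansive, fixes the union, and takes its values in the closure of the union, which is convex. This proves the first assertion.

Hence $C_z$ is a retract, and so is $Y_z$ by Proposition 2.1(c). The displayed relations follow from (2.1). $\square$

We call $g:\mathbb R^m\to\mathbb R$ a *mean* if it is nondecreasing in each variable and
$$g(\alpha a_1+\beta,\dots,\alpha a_m+\beta)=\alpha g(a_1,\dots,a_m)+\beta,\qquad\forall\alpha,\beta\in\mathbb R.$$
Convex combinations are means, and so is the median $\operatorname{med}(a_1,a_2,a_3)$. Means are 1-Lipschitz for the maximum norm, and a composition of means is a mean. For $C\subset L^p$, let
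$$\widehat C=\overline{\{g(c_1,\dots,c_m):m\ge1,\ c_i\in C,\ g\text{ a mean}\}}\subset L^p,$$
where $g$ acts pointwise. This set contains $C$ and is stable under means.

The next proof uses the minimal points of Beauzamy and Maurey [3].

**Lemma 2.2.** *For every nonempty $C\subset L^p$, the set $\widehat C$ is a retract of $L^p$.*

*Proof.* By Lemma 2.1, we may assume that $C$ is finite. Then $\widehat C$ is compact, by the Arzelà–Ascoli theorem and dominated convergence.

Fix $u\in L^p$ and $v_1,\dots,v_r\in\widehat C$. For a probability vector $\theta$, define $z_\theta$ pointwise by $\sum_i\theta_iJ(v_i-z_\theta)=0$. This is a mean of the $v_i$, so $z_\theta\in\widehat C$. It depends continuously on $\theta$.

Each $\theta$ belongs to one of the closed sets
$$\{\theta:\langle u-z_\theta,J(v_i-z_\theta)\rangle\le0\}$$
with an index $i$ such that $\theta_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these $r$ sets have a common point. Compactness now gives $z\in\widehat C$ with $\langle u-z,J(v-z)\rangle\le0$ for all $v\in\widehat C$. Apply Proposition 2.1(a). $\square$

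A *kernel* is a continuous odd function $\Gamma:\mathbb R^d\to\mathbb R$ which is positively homogeneous of degree $p-1$. The next lemma is the linear ingredient of the paper. It is a form of the argument of Plotkin and Rudin, applied to projections in [11]. It is the only place where we use that $p$ is not even.

**Lemma 2.3.** *Suppose that $p$ is not an even integer. Let $Y$ be a subspace of $L^p$, and let $\xi\in L^p$ satisfy $\xi\perp Y$. Then $\langle\xi,\Gamma(y)\rangle=0$ for every kernel $\Gamma$ and every $y\in Y^d$.*

*Proof.* Choose a linear combination $w$ of the components of $y$ which is nonzero almost everywhere on $\{y\ne0\}$. By Fubini's theorem, almost every combination has this property. Let $\sigma$ be the image of the signed measure $\xi\,Jw\,d\nu$ under $y/w$. Then $1+|r|^{p-1}$ is $|\sigma|$-integrable, and
$$\int J(e\cdot r-\tau)\,d\sigma(r)=\langle\xi,J(e\cdot y-\tau w)\rangle=0,\qquad\forall e\in\mathbb R^d,\ \tau\in\mathbb R.$$

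Away from the origin, the Fourier transform of the scalar function $J$ is $c\operatorname{sgn}(s)|s|^{-p}$. Here $c\ne0$, since $J$ is not a polynomial. Hence every function whose Fourier transform lies in $C_c^\infty(\mathbb R\setminus\{0\})$ is the convolution of $J$ with a Schwartz function.

The image of $\sigma$ under $r\mapsto e\cdot r$ therefore annihilates all these functions. Its Fourier transform vanishes off the origin, and so everywhere by continuity. Since $e$ is arbitrary, $\sigma=0$. Finally, $\langle\xi,\Gamma(y)\rangle=\int\Gamma\,d\sigma=0$. $\square$

We also need some elementary inequalities. For Euclidean vectors $a,b$, put
$$V(a)=|a|^{p-2}a,\qquad\psi(a,b)=(|a|+|b|)^{p-2}|b|,\qquad\varphi(a,b)=|b|\,\psi(a,b),$$
with value zero at the origin. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to positive constants.

**Lemma 2.4** (see [9]). *For $a,b\in\mathbb R^d$, not both zero, and with constants depending only on $p$,*
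$$\int_0^1|a-\tau b|^{p-2}d\tau\asymp(|a|+|b|)^{p-2},\qquad|V(a)-V(a-b)|\lesssim\psi(a,b),\tag{2.2}$$
$$\varphi(a,b)\lesssim b\cdot(V(a)-V(a-b)),\qquad\varphi(a,b)\lesssim|a-b|^p-|a|^p+p\,b\cdot V(a).\tag{2.3}$$

The function $\psi(a,b)$ increases with $|b|$, and $\psi(a,sb)\le\max\{s,s^{p-1}\}\psi(a,b)$ for $s>0$. Considering separately the cases $|b|\le s|c|$ and $|b|>s|c|$, we obtain
$$|c|\,\psi(a,b)\le\max\{s,s^{p-1}\}\varphi(a,c)+s^{-1}\varphi(a,b),\qquad\forall s>0.\tag{2.4}$$
Either coefficient on the right can be made arbitrarily small.

## 3. Main results

**Theorem 3.1.** *Let $1<p<\infty$, and suppose that $p$ is not an even integer. Let $E$ be a closed subspace of the real space $L^p$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Then the sunny nonexpansive retraction $Q_{\widehat C}$ of $L^p$ onto $\widehat C$ satisfies*
$$Q_{\widehat C}u=Q_Cu,\qquad\forall u\in E.$$
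*In particular, $C=E\cap\widehat C$.*

*Proof.* By Proposition 2.1(a) and Lemma 2.2, it suffices to prove that
$$\langle u-z,J(g(c_1,\dots,c_m)-z)\rangle\le0\tag{3.1}$$
whenever $u\in E$, $z=Q_Cu$, $c_i\in C$ and $g$ is a mean. We derive this from the following statement, in which $d=m+1$.

**Claim.** *Let $D$ be a convex cone which is a retract of $E$. Let $\omega=(k_1,\dots,k_m,y)$, where $k_i\in D$ and $y\in E$. Let $\Gamma$ be a kernel on $\mathbb R^d$ whose partial derivatives are continuous and positive away from the origin. If*
$$\langle\xi,\Gamma(\omega)\rangle=0,\qquad\forall\xi\in E,\tag{3.2}$$
*then $-y\in D$.*

**Step 1. The Claim implies (3.1).** Take $D=C_z$ and $k=(c_1-z,\dots,c_m-z)$. Then $g(c_1,\dots,c_m)-z=g(k)$. The kernel
$$\Gamma_0(a)=Jg(a_1,\dots,a_m)+Ja_d$$
is nondecreasing in each variable. Put
$$\Gamma_j(a)=\int\Gamma_0(Ba)\,\varrho_j(B)\,dB,$$
where $\varrho_j$ is a smooth probability density, compactly supported in the set of invertible matrices with positive entries within distance $1/j$ of the identity.

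Each $\Gamma_j$ is a kernel. It is smooth near any $a_0\ne0$: write $a=B_aa_0$ with $B_a$ invertible and smooth in $a$, and substitute $BB_a$ for the variable of integration. Its partial derivatives are positive, because the first term of $\Gamma_0$ contributes a nondecreasing function, and hence
$$\partial_i\Gamma_j(a)\ge(p-1)\int B_{di}|(Ba)_d|^{p-2}\varrho_j(B)\,dB>0.$$
Moreover, $|\Gamma_j(a)-\Gamma_0(a)|\le\delta_j|a|^{p-1}$ with $\delta_j\to0$.

Let $W_j(a)=\int_0^{a_d}\Gamma_j(a_1,\dots,a_m,r)\,dr$. For large $j$, both $W_j(a)$ and $a_d\Gamma_j(a)$ are at least
$$c|a_d|^p-c'|(a_1,\dots,a_m)|^p,$$
with $c,c'>0$ independent of $j$. The continuous convex functional $y\mapsto\int W_j(k,y)$ therefore has a minimizer $y_j$ on $E$. Its Euler equation is (3.2) for $\Gamma_j$ and $(k,y_j)$. Testing with $\xi=y_j$ shows that $(y_j)$ is bounded.

The Claim gives $-y_j\in C_z$, so $\langle u-z,J(-y_j)\rangle\le0$ by Lemma 2.1. Testing with $\xi=u-z$, we obtain
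$$\langle u-z,Jg(k)\rangle=\langle u-z,(\Gamma_0-\Gamma_j)(k,y_j)\rangle+\langle u-z,J(-y_j)\rangle\le O(\delta_j).$$
This proves (3.1).

In the remaining steps we prove the Claim. Suppose, to the contrary, that $-y\notin D$.

**Step 2. Choice of a boundary point and of coordinates.** Let $O=(0,\infty)^m\times\mathbb R$. Define a Lipschitz mapping $n:O\to E$ by
$$n(t)=\begin{cases}t\cdot\omega-Q_D(t\cdot\omega),&t_d\le0,\\0,&t_d\ge0.\end{cases}$$
The two formulas agree when $t_d=0$. The function
$$h(t_1,\dots,t_m)=\max\Big\{s\ge0:\sum_{i\le m}t_ik_i-sy\in D\Big\}$$
is finite, since $D$ is a closed cone and $-y\notin D$. It is also concave, continuous and nondecreasing. We have
$$U:=\{t\in O:n(t)\ne0\}=\{t\in O:t_d<-h(t_1,\dots,t_m)\}.$$
Thus $O\setminus U$ is convex and is stable under the addition of vectors with nonnegative entries.

There is a closed ball in $O\setminus U$ which meets $\overline U$ in exactly one point $b$. To find it, take a point just above the graph of $-h$, enlarge a ball about it until it touches $\overline U$, and shrink this ball towards a point of contact. Let $t^0$ be its centre, and put
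$$q(t)=\tfrac12\big(|t-t^0|^2-|b-t^0|^2\big),\qquad\beta=-\nabla q(b)\ne0.$$
Then $q(b)=0$ and $q>0$ on $\overline U\setminus\{b\}$. The tangent hyperplane of the ball at $b$ supports the convex set $O\setminus U$, so the entries of $\beta$ are nonnegative. Hence $\beta\cdot\nabla\Gamma>0$ away from the origin.

Choose an invertible matrix $\Lambda$ which maps $\beta$ to $e_1$ and the hyperplane $\nabla\Gamma(\beta)^\perp$ onto $e_1^\perp$. Replace $\omega$, $t$ and $\Gamma$ by $\Lambda\omega$, $(\Lambda^{-1})^{\mathsf T}t$ and $\Gamma\circ\Lambda^{-1}$, and transport $O,U,b,n,q$ accordingly. This changes neither $t\cdot\omega$ nor (3.2). In the new coordinates,
$$\nabla q(b)=-e_1,\qquad\partial_1\Gamma(a)\asymp|a|^{p-2},\qquad\partial_i\Gamma(\pm e_1)=0\quad(i\ge2).\tag{3.3}$$

From now on, implied constants depend only on $p$, $d$ and $\Gamma$. We write $a'=(a_2,\dots,a_d)$ and
$$M=\operatorname{diag}(\kappa,1,\dots,1),\qquad0<\kappa\le1.$$

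**Step 3. Estimates for a fixed $t$.** Since $E$ is reflexive, $n$ is differentiable almost everywhere. Fix a point of differentiability $t\in U$, and put $\nabla n=(\partial_1n,\dots,\partial_dn)\in E^d$. Let
$$z_t=Q_D(t\cdot\omega),\qquad Y=D_{z_t}\cap(-D_{z_t}),\qquad\varepsilon_i=\omega_i-Q_Y\omega_i\in E.$$
The vector $\omega_i-\partial_in$ is a two-sided derivative of a curve in $D$ through $z_t$, so it lies in $Y$. Together with Lemma 2.1, this gives
$$\omega-\nabla n\in Y^d,\qquad\omega-\varepsilon\in Y^d,\qquad n\perp Y,\qquad\varepsilon_i\perp Y.\tag{3.4}$$

Each component $V_i$ of $V$ is a kernel. By Lemma 2.3 and (3.4),
$$\int M\varepsilon\cdot\big(V(M\omega)-V(M\omega-M\varepsilon)\big)=\int M\varepsilon\cdot\big(V(M\omega)-V(M\omega-M\nabla n)\big).$$
Bound the left side from below by (2.3), and the right side from above by (2.2) and (2.4). We get
$$\int\varphi(M\omega,M\varepsilon)\lesssim\int\varphi(M\omega,M\nabla n).\tag{3.5}$$

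Since $Q_D$ is nonexpansive, $\|e\cdot M(\omega-\nabla n)\|\le\|e\cdot M\omega\|$ for every $e\in\mathbb R^d$. Taking $p$-th powers and averaging over the unit sphere yields
$$\int|M\omega-M\nabla n|^p\le\int|M\omega|^p.$$
Hence, by (2.3),
$$\int\varphi(M\omega,M\nabla n)\lesssim\kappa\,\partial_1f_1+\sum_{i\ge2}\partial_if_i,\qquad f_i(t):=\langle n(t),V_i(M\omega)\rangle.\tag{3.6}$$
The functions $f_i$ are Lipschitz on $O$ and vanish off $U$. Using Lemma 2.3 and (3.4) again, and then (2.2), we find
$$f_i=\langle n,V_i(M\omega)-V_i(M\omega-M\varepsilon)\rangle,\qquad|f_i|\lesssim\max\{1,\kappa^{p-2}\}\int|n|\,\psi(\omega,\varepsilon).\tag{3.7}$$

**Step 4. Integration with an exponential weight.** Fix $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ near $b$. For $L\ge1$ and a nonnegative function $f$ on $U\times X$, put
$$d\gamma=\zeta(t)e^{-Lq(t)}dt,\qquad[f]=\int_U\Big(\int_Xf\,d\nu\Big)d\gamma.$$
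When $f$ involves $\varepsilon$, the integral in $t$ is understood as an upper integral. We use only its monotonicity and sublinearity, so measurability of $\varepsilon$ in $t$ is not needed. Set
$$\mathcal N=[\varphi(\omega,Ln)],\qquad\mathcal D=[\varphi(\omega,\nabla n)].$$
The symbol $o(\cdot)$ refers to $L\to\infty$ with $\kappa$ fixed.

Since $b\in\overline U$, for every $\delta>0$ there is $c_\delta>0$ with $\mathcal N\ge c_\delta e^{-L\delta}$. Outside any fixed neighbourhood of $b$, the function $q$ has a positive lower bound on $U\cap\operatorname{supp}\zeta$. The inner integrals below are bounded by a constant times a power of $L$. Consequently, *the contribution from outside any fixed neighbourhood of $b$ is $o(\mathcal N)$*. This applies in particular to terms containing a derivative of $\zeta$.

Let $\Phi(a,r)=\int_0^{|r|}\psi(a,s)\,ds\asymp\varphi(a,r)$, and let $H(t)=\int\Phi(\omega,Ln(t))$. Then $H$ is locally Lipschitz, vanishes off $U$, and satisfies
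$$|\partial_1H|\le L\int|\nabla n|\,\psi(\omega,Ln).$$
Integration by parts gives
$$\int H\,\partial_1q\,d\gamma=L^{-1}\int\partial_1H\,d\gamma+o(\mathcal N).$$
Since $\partial_1q(b)=-1$, it follows that $\mathcal N\lesssim[|\nabla n|\psi(\omega,Ln)]+o(\mathcal N)$. By (2.4), $\mathcal N\lesssim\mathcal D$ for large $L$. Combining this with (3.5) for $\kappa=1$, we have
$$0<\mathcal N\lesssim\mathcal D,\qquad[\varphi(\omega,\varepsilon)]\lesssim\mathcal D.\tag{3.8}$$
By (3.7), (2.4) and (3.8),
$$\int L|f_i|\,d\gamma\lesssim\max\{1,\kappa^{p-2}\}\,\mathcal D.\tag{3.9}$$

Now integrate (3.6) against $\gamma$, using
$$\int\partial_if_i\,d\gamma=\int Lf_i\,\partial_iq\,d\gamma+o(\mathcal D).$$
For $i\ge2$ we have $\partial_iq(b)=0$, so these terms are $o(\mathcal D)$ by (3.9) and localization at $b$. Therefore
$$[\varphi(M\omega,M\nabla n)]\lesssim\kappa\int L|f_1|\,d\gamma+o(\mathcal D).\tag{3.10}$$
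Together with (3.5) and (3.9), this yields
$$\limsup_{L\to\infty}\frac{[\varphi(M\omega,M\varepsilon)]}{\mathcal D}\lesssim\max\{\kappa,\kappa^{p-1}\}.\tag{3.11}$$

**Step 5. The contributions of $\varepsilon_2,\dots,\varepsilon_d$ are negligible.** Let $\Theta$ be either $\Gamma$ or $V_1$. Write
$$\Theta(\omega)-\Theta(\omega-\varepsilon)=\varepsilon_1\int_0^1\partial_1\Theta(\omega-\tau\varepsilon)\,d\tau+\rho_\Theta,\tag{3.12}$$
so that
$$|\rho_\Theta|\le|\varepsilon'|\int_0^1|(\nabla\Theta)'(\omega-\tau\varepsilon)|\,d\tau.$$

For both choices of $\Theta$, the function $(\nabla\Theta)'$ is continuous off the origin, is homogeneous of degree $p-2$, and vanishes at $\pm e_1$. Given $\delta>0$, there is thus $c_\delta>0$ such that $|(\nabla\Theta)'(a)|\le\delta|a|^{p-2}$ unless $|a'|\ge c_\delta|a|$. In the latter case, $c_\delta|a|\le|Ma|\le|a|$. Hence
$$|(\nabla\Theta)'(a)|\le\delta|a|^{p-2}+K_\delta\,(|a|\,|Ma|)^{(p-2)/2},$$
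with $K_\delta$ independent of $\kappa$.

Since $|\varepsilon'|\le|M\varepsilon|$, the arithmetic–geometric mean inequality and (2.2) give
$$|\varepsilon|\,|\rho_\Theta|\lesssim\delta\,\varphi(\omega,\varepsilon)+K'_\delta\,\varphi(M\omega,M\varepsilon).$$
The left side does not depend on $\kappa$ or $\delta$. Apply (3.8) and (3.11), let $\kappa\to0$, and then let $\delta\to0$. We obtain
$$[\,|\varepsilon|\,|\rho_\Theta|\,]=o(\mathcal D).\tag{3.13}$$

**Step 6. The contradiction.** Since $\varepsilon_1\in E$, (3.2) gives $\langle\varepsilon_1,\Gamma(\omega)\rangle=0$. By Lemma 2.3 and (3.4), also $\langle\varepsilon_1,\Gamma(\omega-\varepsilon)\rangle=0$. Multiply (3.12), with $\Theta=\Gamma$, by $\varepsilon_1$ and integrate. In view of (3.3), (2.2) and (3.13),
$$[(|\omega|+|\varepsilon|)^{p-2}\varepsilon_1^2]\lesssim[\,|\varepsilon|\,|\rho_\Gamma|\,]=o(\mathcal D).\tag{3.14}$$

Put $\Delta=V_1(\omega)-V_1(\omega-\varepsilon)$. By (3.12), for every $\delta>0$,
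$$|\varepsilon|\,|\Delta|\lesssim\delta\,\varphi(\omega,\varepsilon)+\delta^{-1}(|\omega|+|\varepsilon|)^{p-2}\varepsilon_1^2+|\varepsilon|\,|\rho_{V_1}|.$$
Thus $[\,|\varepsilon|\,|\Delta|\,]=o(\mathcal D)$, by (3.8), (3.13) and (3.14).

We also have $|\Delta|\lesssim\psi(\omega,\varepsilon)$. Considering the cases $|\varepsilon|\le sL|n|$ and $|\varepsilon|>sL|n|$, we get
$$L|n|\,|\Delta|\lesssim\max\{s,s^{p-1}\}\,\varphi(\omega,Ln)+s^{-1}|\varepsilon|\,|\Delta|,\qquad\forall s>0.$$
By (3.8), it follows that $[L|n|\,|\Delta|]=o(\mathcal D)$.

Finally, take $\kappa=1$. Then $f_1=\langle n,\Delta\rangle$ by (3.7), and (3.10) gives
$$\mathcal D\lesssim[L|n|\,|\Delta|]+o(\mathcal D)=o(\mathcal D).$$
This is impossible, because $0<\mathcal D<\infty$. The Claim and the theorem are proved. $\square$

**Remark 3.1.** The theorem also covers a sunny nonexpansive retraction $Q_F:C\to F$ whose domain $C$ is a retract of $E$. Indeed, $Q_FQ_C$ is a nonexpansive retraction of $E$ onto $F$. By (2.1), the sunny one agrees with $Q_F$ on $C$. We do not treat arbitrary convex domains.

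**Remark 3.2.** Taking $E=L^p$ shows that, for non-even $p$, every retract of $L^p$ is stable under means (compare [8], [10]). Hence $\widehat C$ is the smallest retract of $L^p$ containing $C$.

For $p=2$, the metric projection of $L^2$ onto $C$ extends $Q_C$. All other even exponents are exceptional. The example below is a real variant of one in [11].

**Theorem 3.2.** *For each $p\in\{4,6,8,\dots\}$, there is a sunny nonexpansive retraction on a three-dimensional subspace of $L^p(0,2\pi)$ which has no extension to a nonexpansive self-mapping of $L^p(0,2\pi)$.*

*Proof.* Let $Y=\operatorname{span}\{\cos\theta,\sin\theta\}$, $h=\cos((p+1)\theta)$ and $E=Y+\mathbb Rh$. For $y\in Y$, the function $Jy=y^{p-1}$ is a trigonometric polynomial of degree at most $p-1$. Hence $h\perp Y$, and $Q(y+th)=y$ is sunny and nonexpansive.

Suppose that a nonexpansive mapping $R$ extends $Q$. The intersection $Z$ of the sets $rF(R)$, $r\in\mathbb Q\setminus\{0\}$, is a closed linear subspace containing $Y$. It is a retract by Proposition 2.1, and $Q_Z$ is linear by (2.1).

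By Ando's theorem [1], [4], the range of a linear contractive projection on $L^p(0,2\pi)$, $p\neq2$, has the form
$$Z=\{wf\in L^p:f\text{ is }\Sigma\text{-measurable}\}$$
for some $w\in Z$ and some $\sigma$-algebra $\Sigma$. Thus $\tan\theta$ is $\Sigma$-measurable. The function $h/\cos\theta$ is $\pi$-periodic, so it is a function of $\tan\theta$. It follows that $h\in Z\subset F(R)$, whereas $Rh=Qh=0$. $\square$

Theorem 3.1 makes pointwise arguments available in $E$, even when $E$ is closed under no nonlinear pointwise operation.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, a function $x\in E$ belongs to $C$ in each of the following cases:*

(a) *$x$ is the almost everywhere limit of a sequence in $C$, bounded or not.*

(b) *There are $c_1,\dots,c_m\in C$ and a null set $N$ such that, for all $s,s'\notin N$, some convex combination of $c_1,\dots,c_m$ agrees with $x$ at $s$ and $s'$.*

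*Proof.* It suffices to show that $x\in\widehat C$.

(a) Let $x_j\in C$ converge to $x$ almost everywhere, and fix $z\in C$. As $j\to\infty$, the functions $\operatorname{med}(x_i,x_j,z)\in\widehat C$ converge in norm to $\operatorname{med}(x_i,x,z)$, being dominated by $|x_i|+|z|$. As $i\to\infty$, these limits converge in norm to $x$, being dominated by $|x|+|z|$.

(b) Write $\mathbf c=(c_1,\dots,c_m)$ and $\mathbf 1=(1,\dots,1)$, and let
$$P=\{(\alpha\mathbf c(s)+\beta\mathbf 1,\ \alpha x(s)+\beta):s\notin N,\ \alpha,\beta\in\mathbb R\}.$$
If $(a,r),(\tilde a,\tilde r)\in P$ and $a\le\tilde a$ coordinatewise, the hypothesis gives $r\le\tilde r$. Define
$$g^-(a)=\sup\{r:(\tilde a,r)\in P,\ \tilde a\le a\},\qquad g^+(a)=\inf\{r:(\tilde a,r)\in P,\ \tilde a\ge a\}.$$
Both functions are finite and nondecreasing. They commute with positive scalings and with the addition of constants, and $g^-(-a)=-g^+(a)$. Hence $g=(g^-+g^+)/2$ is a mean, and $x=g(\mathbf c)$ off $N$. $\square$

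**Corollary 3.4.** *Under the assumptions of Theorem 3.1, suppose that $\nu$ is finite, that $E$ contains the constants, and that $C+\mathbb R=C$. Then $Q_C$ preserves order, and*
$$\|Q_Cu-Q_Cv\|_q\le\|u-v\|_q,\qquad\forall u,v\in E,\ 1\le q\le\infty.$$
*If $p>2$, then $Q_Cu$ is the point of $C$ nearest to $u$ in the $L^2$ norm.*

*Proof.* Let $z=Q_Cu$, $c\in C$ and $a\in\mathbb R$. Apply (3.1) to $\operatorname{med}(c-a,z,z\pm\delta)$, divide by $\delta^{p-1}$, and let $\delta\downarrow0$. This gives
$$\int_{\{c-z>a\}}(u-z)\le0\le\int_{\{c-z<a\}}(u-z).\tag{3.15}$$
Put $k=Q_Cv-Q_Cu$. Applying (3.15) at $u$ and at $v$, we obtain
$$\int(k-a)^+\le\int_{\{k>a\}}(v-u-a)\le\int(v-u-a)^+.$$
The case $a=0$ shows that $Q_C$ preserves order. Interchanging $u$ and $v$ and adding gives
$$\int(|k|-a)^+\le\int(|v-u|-a)^+,\qquad\forall a\ge0,$$
which implies all the norm inequalities.

If $p>2$, integrate the first inequality of (3.15) over $a>0$ and the second over $a<0$. The result is $\int(u-z)(c-z)\le0$, which characterizes the nearest point in $L^2$. $\square$

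**Remark 3.3.** Suppose instead that $C+\mathbb Rw=C$ for some $w\in E$ which is nonzero almost everywhere. Then Corollary 3.4 applies after the isometry $u\mapsto u/w$ into $L^p(|w|^p\nu)$.

## 4. Applications

For $p>2$, closed subspaces of $L^p$ are uniformly convex and 2-uniformly smooth. Theorem 1.1 can then be supplemented as follows.

**Theorem 4.1.** *Let $p>2$ be finite and not an even integer. Let $E$ be a closed subspace of $L^p$, and assume the hypotheses of Theorem 1.1.*

(a) *Every solution of (1.1) satisfies both inequalities for all $x\in\widehat C$, including those $x$ outside $E$.*

(b) *We have $F=E\cap\widehat F$, and the sequence (1.2) converges strongly to $Q_{\widehat F}u$. The set $F$ has both properties of Corollary 3.3.*

(c) *If $\nu$ is finite, $E$ contains the constants and $C+\mathbb R=C$, then (1.1) is equivalent to*
$$\int(\lambda Ay^*+x^*-y^*)(x-x^*)\ge0,\qquad\int(\mu Bx^*+y^*-x^*)(x-y^*)\ge0,\qquad\forall x\in C.$$
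*Each evaluation of $Q_C$ in (1.2) is then a least squares problem over $C$.*

*Proof.* By (2.1), the system (1.1) says that
$$x^*=Q_C(y^*-\lambda Ay^*),\qquad y^*=Q_C(x^*-\mu Bx^*).$$
Thus (a) follows from Theorem 3.1, and (c) from Corollary 3.4. Part (b) follows from Theorem 1.1, Remark 3.1 and Corollary 3.3. $\square$

Our last result restricts the possible constraint sets in two classical spaces. Let $\Omega\subset\mathbb R^N$ be open, and give $W^{m,p}(\Omega)$ the norm
$$\|u\|=\Big(\sum_{|\alpha|\le m}\|D^\alpha u\|_p^p\Big)^{1/p}.$$
The mapping $u\mapsto(D^\alpha u)_\alpha$ embeds it isometrically in a real $L^p$ space. The Hardy space $H^p(\mathbb T)$, regarded as a real space, embeds in $L^p(\mathbb T^2)$ by $f\mapsto\operatorname{Re}(e^{i\theta}f)$. This embedding is isometric up to a constant factor.

**Theorem 4.2.** *Let $1<p<\infty$, and suppose that $p$ is not an even integer.*

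(a) *Let $C$ be a retract of $W^{m,p}(\Omega)$. If $u\in W^{m,p}(\Omega)$ agrees on each open set $\Omega'\Subset\Omega$ with some member of $C$, then $u\in C$. In particular, no proper retract contains $C_c^\infty(\Omega)$.*

(b) *No proper retract of $H^p(\mathbb T)$ contains all polynomial multiples of a nonzero function.*

*Proof.* (a) Exhaust $\Omega$ by increasing open sets $\Omega_j\Subset\Omega$, and choose $u_j\in C$ equal to $u$ on $\Omega_j$. Then $D^\alpha u_j\to D^\alpha u$ almost everywhere for $|\alpha|\le m$. By Corollary 3.3(a), $u\in C$.

If $C\supset C_c^\infty(\Omega)$, then $C$ contains every compactly supported element of $W^{m,p}(\Omega)$. Multiplication by cut-off functions shows that every $u$ satisfies the hypothesis.

(b) Suppose that a retract $C$ contains all polynomial multiples of $f\ne0$, and let $h\in H^p(\mathbb T)$. The function $f$ is nonzero almost everywhere. Polynomials are uniformly dense in the continuous functions on each proper closed subset of $\mathbb T$. By Lusin's theorem, there are therefore polynomials $P_j$ with $P_j\to h/f$ almost everywhere. Then $P_jf\to h$ almost everywhere, and Corollary 3.3(a) gives $h\in C$. $\square$
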